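\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\nosection}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tU}{\widetilde U}
\newcommand{\tp}{\widetilde\pi}

\title{The Critical Ensemble Size for Membership Privacy\\ in Bayesian Neural Networks and SGLD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian deep learning predicts with an ensemble of posterior samples, often collected by Stochastic Gradient Langevin Dynamics (SGLD). We determine how many samples can be released before the optimal membership attack succeeds. Consider a regular network with a fixed number of hidden units, trained on $n$ records with Gaussian inputs of dimension $d$, and an attacker who knows all but $m$ of the records. When $d$ and $m$ grow as powers of $n$, with $d\ll n$ and $\log m/\log d$ bounded away from the integers, the critical ensemble size is
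\[
k_\star=(n/d)^{\lceil \log m/\log d\rceil}.
\]
With $k\ll k_\star$ samples, every white-box attack has vanishing advantage. With $k\gg k_\star$, an explicit attack has advantage tending to one. There is no logarithmic gap between the two statements. The same threshold governs the length of a small-step SGLD run. The attack estimates a high-order derivative tensor of the training loss, and it succeeds in a regime where the loss threshold attack is no better than guessing.
\end{abstract}

\section{Introduction}
A Bayesian neural network is deployed as an ensemble. One draws many weight vectors from the posterior, for instance by running SGLD \cite{WT}, and averages their predictions. More samples approximate the Bayesian prediction better, but each sample also depends on the training data. The membership attack \cite{Shokri} measures the resulting risk by asking whether a given record was used for training.

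Wu et al.\ \cite{Wu} proposed studying SGLD ensembles through membership privacy, as a less demanding alternative to differential privacy. Their framework has three ingredients: an ensemble, an optimal attacker, and a shadow dataset of records that the attacker already holds. For a loss bounded by $B$, they bound a leakage score by $B(e^{2B}-1)/4$ plus a term that shrinks as the run gets longer. They also observe that ensembling barely affects the loss threshold attack. Their score, however, is obtained by inserting the averaged prediction into a formula derived for a single posterior sample \cite{Sab}. It does not describe the optimal attack on an ensemble. The question behind their framework therefore remains: \emph{how large an ensemble is safe, and how does this depend on the shadow dataset?}

We answer this question for regular networks with high-dimensional inputs. The answer is the threshold $k_\star=(n/d)^r$, where $r$ is the least integer with $d^r>m$. Table~\ref{tab} gives an example. The shadow dataset has no effect on the order of $k_\star$ until $m$ crosses a power of $d$, and then $k_\star$ changes by a factor $n/d$.

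\begin{table}[h]
\centering
\caption{The critical ensemble size for $d=n^{0.3}$, when $m=n^{\mu}$ records are unknown.}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$\mu$ & $(0,0.3)$ & $(0.3,0.6)$ & $(0.6,0.9)$ & $(0.9,1]$\\
\midrule
$k_\star$ & $n^{0.7}$ & $n^{1.4}$ & $n^{2.1}$ & $n^{2.8}$\\
\bottomrule
\end{tabular}
\end{table}

To see where the formula comes from, expand the training loss around the population optimum. The term of order $j$ is a tensor with about $d^j$ entries, summed over the records. In one posterior sample, a record's contribution to this term has squared signal-to-noise ratio about $(d/n)^j$. If $m\gg d^j$, the other unknown records mask that contribution, however well the tensor is measured. The first order that is not masked is $r$, and measuring it takes $(n/d)^r$ samples.

Our contributions are as follows.
\begin{itemize}
\item We prove that no attack succeeds below $k_\star$. The proof encodes the low-order terms directly and bounds the information in the remainder by the regret of an online learner.
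\item We construct an attack that succeeds above $k_\star$. It removes the low-order terms by score matching and traces the record in the tensor of order $r$.
\item We establish both statements for unmodified minibatch SGLD with small steps, started in the basin of the optimum.
\end{itemize}
Section~2 reviews related work. Section~3 states and proves the results, with technical lemmas proved in the appendix. Section~4 concludes.

\section{Related Work}
\nosection{Privacy of Bayesian Sampling}
One posterior sample is differentially private under suitable conditions on the loss or the prior \cite{WFS,ZL}, and composition extends this to several samples. Bertazzi et al.\ \cite{Bert} give guarantees for MCMC iterates and trajectories. Heller and Fetaya \cite{HF} show that SGLD can lose privacy before it converges. These results allow the attacker to know every other record. In our setting such an attacker wins once $k\gg n/d$, so worst-case analysis cannot reach the thresholds with $r\ge2$. Protection that comes from the attacker's uncertainty about the data has been formalized in \cite{BGKS,XD}.

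\nosection{Membership Attack}
For released means, tracing becomes possible when the dimension exceeds the number of records \cite{Sank,DSSUV}. The comparison between $d^r$ and the number of records also governs reconstruction from $r$-way marginals \cite{KRSU}. In those problems the statistic itself is released, whereas our attacker has only samples from a non-Gaussian posterior. Optimal attacks have been studied for one posterior sample \cite{Sab}, for SGD \cite{Suri}, for high-dimensional logistic regression \cite{Tan}, and for sequences of model updates \cite{MBK}. Rezaei et al.\ \cite{Rez} find experimentally that ensembling can increase leakage. We know of no earlier result that locates the critical size of a posterior ensemble in a nonlinear model, or its dependence on the shadow dataset.

\nosection{Techniques}
Our privacy proof uses the paired-sample construction of Steinke and Zakynthinou \cite{SZ} and the regret bounds of Zinkevich \cite{Zin} and of Kakade and Ng \cite{KN}. Our attack combines score matching \cite{Hyv} with an inner-product test as in \cite{DSSUV}. Stein's identity and tensors were used in \cite{WLL} to reconstruct data from a released gradient. The uniform Hessian estimate follows \cite{MBM}, and the condition $d^2\ll n$ for Gaussian approximation of a posterior is known from work such as \cite{Kat}.

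\section{Theoretical Analysis}
\subsection{Notation and Setting}
A record is $z=(x,y)$, where $x\sim\mathcal N(0,I_d)$ and $y$ takes finitely many values. The conditional law of $y$ depends only on the first $p$ coordinates of $x$, in a way that does not change with $d$. The network has first-layer weights $W\in\R^{p\times d}$ and remaining weights $a\in\R^{p'}$, with $p$ and $p'$ fixed. For $\theta=(W,a)$, the loss and the population loss are
\[
l(z,\theta)=\ell(y,Wx,a),\qquad L(\theta)=\E\, l(z,\theta).
\]
We write $X_z$ for the linear map $\theta\mapsto(Wx,a)$.

\nosection{Posterior and SGLD}
The training records $z_1,\dots,z_n$ are i.i.d. The prior is $\mathcal N(0,I)$, restricted to a ball $\Theta$ of fixed radius centered at the origin. The posterior is $\pi\propto e^{-U}\mathbf 1_\Theta$, where
\[
U(\theta)=\tfrac12|\theta|^2+\sum_{i=1}^n l(z_i,\theta).
\]
SGLD uses independent uniform minibatches $\mathcal B_t$, of any size, and the update
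\begin{equation}\label{sgld}
\theta_{t+1}=\theta_t-\frac{\epsilon_t}{2}\Big(\theta_t+\frac{n}{|\mathcal B_t|}\sum_{i\in\mathcal B_t}\nabla l(z_i,\theta_t)\Big)+\mathcal N(0,\epsilon_tI).
\end{equation}

\nosection{Membership Attack}
The attacker knows the data distribution, the algorithm, the released output $Y$, and the shadow dataset $\mathcal S=(z_{m+1},\dots,z_n)$. It must distinguish the member $z_1$ from a fresh record $z_0$. The largest possible difference between its true and false positive rates is
\[
\Adv=\TV\big((z_1,\mathcal S,Y),\,(z_0,\mathcal S,Y)\big).
\]
If the prior probability of membership is $\lambda$, Bayes' rule gives
\[
\E\big(\Pr(\text{member}\mid z,\mathcal S,Y)-\lambda\big)_+=\lambda(1-\lambda)\Adv.
\]
Thus $\Adv$ is, up to this factor, the expected membership privacy leakage defined in \cite{Wu}.

\nosection{Conventions}
All limits are as $n\to\infty$. Constants $c,C>0$ do not depend on $n,d,m,k$, and $\tO$ hides powers of $\log n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\nu[f]$ for the mean of $f$ under $\nu$.

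\subsection{The Critical Ensemble Size}
\begin{assumption}[Regular network]\label{A1}
There is a point $\theta^*=(W^*,a^*)$ in the interior of $\Theta$, where $a^*$ is fixed and $W^*$ is a fixed invertible $p\times p$ matrix followed by zero columns, such that:
\begin{enumerate}
\item[(a)] $\ell(y,u,a)$ is smooth in $(u,a)$, and each partial derivative of positive order is bounded.
\item[(b)] A finite group $G$ of orthogonal maps leaves every $l(z,\cdot)$ invariant on $\Theta$, and
$L(\theta)-L(\theta^*)\ge c\,\mathrm{dist}(\theta,G\theta^*)^2$ on $\Theta$.
\item[(c)] For every $j\ge1$, $c_j(z):=\partial_{u_1}^j\ell(y,W^*x,a^*)$ is almost surely nonzero.
\end{enumerate}
\end{assumption}
Convexity is not assumed, and $\ell$ may contain any fixed number of further layers. In (a) it suffices to have the bounds for bounded $a$, since $\ell$ can be modified elsewhere. The assumption holds for well-specified logistic regression and for well-specified two-layer $\tanh$ classifiers with nonzero output weights (Appendix~\ref{app:ex}).

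\begin{assumption}[Scaling]\label{A2}
For a fixed integer $r\ge1$ and a fixed $\delta>0$,
\[
n^\delta\le d\le n^{1-\delta},\qquad n^{\delta}d^{\,r-1}\le m\le\min\{n,\;n^{-\delta}d^{\,r}\}.
\]
\end{assumption}
Thus $r=\lceil\log m/\log d\rceil$. We set $k_\star=(n/d)^r$.

\begin{theorem}[Posterior ensembles]\label{T1}
Under Assumptions~\ref{A1} and~\ref{A2}, let $Y$ consist of $k$ independent posterior samples.
\begin{enumerate}
\item[(i)] $\Adv\le C(k/k_\star)^{1/4}+o(1)$.
\item[(ii)] If $k/k_\star\to\infty$, then $\Adv\to1$. The attack of Section~\ref{sec:attack} achieves this.
\end{enumerate}
\end{theorem}

\begin{theorem}[SGLD ensembles]\label{T2}
Under the same assumptions there is a constant $\rho>0$ with the following property. Run \eqref{sgld} from a deterministic point within distance $\rho/4$ of $\theta^*$, and release $Y=(\theta_{t_0},\dots,\theta_{t_1})$. Suppose that
\[
\sum_{t<t_0}\epsilon_t\ge1,\qquad \sum_{t\le t_1}\epsilon_t\le n^{O(1)},\qquad\sum_{t\le t_1}\epsilon_t^2\le n^{-7}.
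\]
Let $T=\sum_{t=t_0}^{t_1}\epsilon_t\ge1/n$. Then (i) and (ii) hold with $k=nT$.
\end{theorem}
For example, $\epsilon_t=n^{-4}(t+1)^{-2/3}$ meets the last condition for runs of every length. We have not optimized the exponent $7$.

\subsection{Analytical Framework}
We first remove the symmetry. To \emph{fold} a sample, apply an element of $G$ that moves the nearest point of $G\theta^*$ to $\theta^*$. The folded posterior is $\pi$ conditioned on the Voronoi cell of $\theta^*$. Applying a uniformly random element of $G$ restores the law $\pi$, so folding does not change $\Adv$ in Theorem~\ref{T1}.

Put $H=\nabla^2L(\theta^*)$, and define
\begin{align*}
F(\theta)&=\sum_{i=1}^m\big(l(z_i,\theta)-L(\theta)\big),\\
Q(\theta)&=U(\theta^*)+\langle\nabla U(\theta^*),\theta-\theta^*\rangle+\tfrac n2\langle\theta-\theta^*,H(\theta-\theta^*)\rangle .
\end{align*}
The attacker knows $U-F$. Let $F_r$ be the Taylor polynomial of $F$ of degree $r$ at $\theta^*$. For a large constant $K$, let $\BB$ be the ball of radius $\tau=K\sqrt{d/n}$ around $\theta^*$, and let $\pi^\circ\propto e^{-U}\mathbf 1_{\BB}$. The next three lemmas are proved in the appendix.

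\begin{lemma}[Localization]\label{loc}
There are constants $\rho,K$ such that, w.o.p.\ over the data:
\begin{enumerate}
\item[(a)] $|x_i|^2\le2d$ for all $i$, and $|\nabla U(\theta^*)|\le C\sqrt{nd}$. Moreover $\|\nabla^2U\|,\|\nabla^2F\|\le Cn$ everywhere, and $\|\nabla^2U-nH\|\le\tO(n\tau)$ on $\BB$.
\item[(b)] There is a smooth $\tU$, determined by $U$, that equals $U$ within distance $\rho$ of $\theta^*$ and satisfies $cnI\preceq\nabla^2\tU\preceq CnI$ everywhere.
\item[(c)] The folded posterior, the law $\tp\propto e^{-\tU}$, and the Gaussian $\gamma\propto e^{-Q}$ each give mass at least $1-e^{-d}$ to $\BB$.
\end{enumerate}
\end{lemma}
In particular, the folded posterior and $\tp$ are both within $e^{-d}$ of $\pi^\circ$ in total variation.

\begin{lemma}[Taylor remainders]\label{rem}
Let $\theta\sim\pi^\circ$ and $\Delta_i=X_{z_i}(\theta-\theta^*)$, and fix $j\ge0$. W.o.p.\ over the data and $\theta$,
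\[
\max_{i\le m}|\Delta_i|\le\tau\log n,\qquad\sum_{i\le m}|\Delta_i|^j\le C_jm\tau^j,\qquad|\nabla(F-F_r)(\theta)|\le\tO(\tau^r\sqrt{md}).
\]
The first two bounds also hold for $m$ fresh records.
\end{lemma}

Write $\Eh$ for the average over the ensemble, with weights $1/k$ for independent samples and $\epsilon_t/T$ for SGLD.

\begin{lemma}[Reduction for SGLD]\label{red}
For data as in Lemma~\ref{loc}, the output in Theorem~\ref{T2} is within $o(1)$ in total variation of the stationary diffusion $d\theta_t=-\frac12\nabla\tU(\theta_t)\,dt+dB_t$, observed at the corresponding times. W.o.p., this diffusion stays within distance $\rho$ of $\theta^*$ for the whole run. Its ensemble average satisfies
\begin{equation}\label{var}
\E\big[(\Eh f-\tp[f])^2\mid\text{data}\big]\le C\,\Var_{\tp}(f)/k\qquad\text{for all }f\in L^2(\tp).
\end{equation}
\end{lemma}
Independent samples from $\tp$ also satisfy \eqref{var}.

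To bound the advantage, draw $2m$ independent records $z_i^\pm$ and uniform signs $s\in\{\pm1\}^m$, and set $z_i=z_i^{s_i}$ for $i\le m$. Let $Z$ collect these $2m$ records and $\mathcal S$.

\begin{lemma}[Information bounds the advantage]\label{info}
For any random variable $Y'$,
\[
\Adv\le2\,\TV\big((Z,s,Y),(Z,s,Y')\big)+\sqrt{2I(s;Y'\mid Z)/m}.
\]
\end{lemma}
\begin{proof}
The algorithms are symmetric in the records. Hence $(z_i^+,\mathcal S,Y)$ has the member law given $s_i=1$ and the non-member law given $s_i=-1$. So $\Adv$ is at most the total variation distance between the two conditional laws of $(Z,Y)$. Replacing $Y$ by $Y'$ costs at most the first term. By Pinsker's inequality, the remaining distance is at most $\sqrt{2I(s_i;Y'\mid Z)}$. Now average over $i$. Since the signs are independent, $\sum_iI(s_i;Y'\mid Z)\le I(s;Y'\mid Z)$.
\end{proof}

\subsection{Privacy Below the Critical Size}
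We may assume $k\le k_\star\le n^r$. Condition on $Z$, and assume that all its inputs satisfy $|x|^2\le2d$. This holds w.o.p., and otherwise we take $Y'$ to be constant. Write
\[
U=U_0+\sum_{i\le m}s_ih_i,\qquad h_i=\tfrac12\big(l(z_i^+,\cdot)-l(z_i^-,\cdot)\big),
\]
where $U_0$ does not depend on $s$. Split $h_i=h_i(\theta^*)+h_i^{\rm lo}+h_i^{\rm hi}$, where $h_i^{\rm lo}$ contains the Taylor terms of degrees $1,\dots,r-1$. All the $h_i^{\rm lo}$ lie in one space of dimension at most $Cd^{r-1}$. With $\Delta_i^\pm=X_{z_i^\pm}(\theta-\theta^*)$, Taylor's theorem gives
\begin{equation}\label{hi}
|h_i^{\rm hi}(\theta)|\le C\sum_\pm|\Delta_i^\pm|^r,\qquad|\nabla h_i^{\rm hi}(\theta)|\le C\sqrt d\sum_\pm|\Delta_i^\pm|^{r-1}.
\end{equation}
We use the fact that $I(s;Y'\mid Z)$ is at most the expected KL divergence from the law of $Y'$ given $(Z,s)$ to any reference law that depends only on $Z$.

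\begin{proof}[Proof of Theorem~\ref{T1}(i)]
Let $\eta=C\tau^r$ and $\mathcal E=\{\theta\in\BB:\sum_ih_i^{\rm hi}(\theta)^2\le m\eta^2\}$. This set depends only on $Z$. By \eqref{hi} and Lemma~\ref{rem}, a sample from $\pi^\circ$ lies in $\mathcal E$ w.o.p.

\emph{Low-order terms.} The functions $\sum_is_ih_i^{\rm lo}$ have supremum norm at most $n^C$ on $\BB$. By a volume argument they admit an $n^{-r-1}$-net $\mathcal F$ in that norm, with $\log|\mathcal F|\le Cd^{r-1}\log n$. Let $f(s)$ be a nearest net point. For $f\in\mathcal F$ and $w\in\R^m$, define the probability density
\[
q_{f,w}\propto\mathbf 1_{\mathcal E}\exp\big(-U_0-f-\langle w,h^{\rm hi}\rangle\big).
\]
The expected total variation distance between $q_{f(s),s}$ and the folded posterior is $O(n^{-r-1})$. Let $Y'=(\theta_1,\dots,\theta_k)$ be independent samples from $q_{f(s),s}$. The first term in Lemma~\ref{info} is then $O(1/n)$.

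\emph{High-order terms.} Fix $f$. The function $\psi_j(w)=-\log q_{f,w}(\theta_j)$ is convex. Its gradient is $h^{\rm hi}(\theta_j)-q_{f,w}[h^{\rm hi}]$, which has norm at most $2\eta\sqrt m$. Set $w_1=0$ and $w_{j+1}=w_j-\kappa\nabla\psi_j(w_j)$, with $\kappa=1/(2\eta\sqrt k)$. By convexity,
\[
\psi_j(w_j)-\psi_j(s)\le\frac{|w_j-s|^2-|w_{j+1}-s|^2}{2\kappa}+2\kappa m\eta^2 .
\]
Summing gives $\sum_{j\le k}(\psi_j(w_j)-\psi_j(s))\le2m\eta\sqrt k$, for every $s$ and every sequence in $\mathcal E$.

Since $w_j$ depends only on earlier samples, $\prod_jq_{f,w_j}(\theta_j)$ is a probability density on $\mathcal E^k$. Take its uniform mixture over $f\in\mathcal F$ as the reference law. Bounding the mixture below by its term $f=f(s)$ yields
\begin{equation}\label{MI}
I(s;Y'\mid Z)\le\log|\mathcal F|+2m\eta\sqrt k\le Cd^{r-1}\log n+Cm\sqrt{k/k_\star}.
\end{equation}
The first term is $o(m)$ by Assumption~\ref{A2}. Lemma~\ref{info} completes the proof.
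\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(i)]
Let $Y'$ be the path on $[0,T]$ of $d\theta_t=-\frac12\nabla U(\theta_t)\,dt+dB_t$, started from $q_{f(s),s}$. By Lemma~\ref{red}, it can be coupled to agree with the stationary diffusion except with probability $O(n^{-r-1})$. By Lemmas~\ref{red} and~\ref{info} and data processing, it suffices to bound $I(s;Y'\mid Z)$. The initial point contributes at most \eqref{MI} with $k=1$.

Given the initial point, let $P_w$ be the path law for the potential $U_0+\langle w,h\rangle$. The gradients $\nabla h_i$ are bounded, so Girsanov's theorem gives
\[
\frac{dP_w}{dP_0}=\exp\big(\langle w,b\rangle-\tfrac12w^\top Jw\big),\qquad J_{ij}=\frac14\int_0^T\langle\nabla h_i,\nabla h_j\rangle(\theta_t)\,dt,
\]
where $b$ is a function of the path. Put $\kappa=\sqrt{k_\star/k}$, and let $\bar P$ be the mixture of $P_w$ over $w\sim\mathcal N(0,\kappa I)$. The Gaussian integral equals
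\[
\frac{d\bar P}{dP_0}=\det(I+\kappa J)^{-1/2}\max_w\Big\{e^{-|w|^2/(2\kappa)}\frac{dP_w}{dP_0}\Big\}.
\]
Choosing $w=s$ shows that $\log(dP_s/d\bar P)\le m/(2\kappa)+\frac12\log\det(I+\kappa J)$.

Define $J^{\rm lo}$ and $J^{\rm hi}$ like $J$, using $h^{\rm lo}$ and $h^{\rm hi}$. Then $J\preceq2J^{\rm lo}+2J^{\rm hi}$, and $J^{\rm lo}$ has rank at most $Cd^{r-1}$. Therefore
\[
\log\det(I+\kappa J)\le Cd^{r-1}\log(1+2\kappa\tr J^{\rm lo})+2\kappa\tr J^{\rm hi}.
\]
Within distance $\rho$ of $\theta^*$, all these gradients are at most $n^C$. For the stationary diffusion, the expected time during which the bounds of Lemma~\ref{rem} fail is $n^{-\omega(1)}$. So by Markov's inequality and \eqref{hi}, except with probability $O(n^{-r-1})$,
\[
\tr J^{\rm lo}\le n^C,\qquad\tr J^{\rm hi}\le CTmd\,\tau^{2r-2}\le Cmk/k_\star .
\]
On the exceptional event, $\log\det(I+\kappa J)\le Cm\log n$, because $|\nabla h_i|\le C\sqrt d$ everywhere. Altogether $I(s;Y'\mid Z)\le Cm\sqrt{k/k_\star}+o(m)$.
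\end{proof}

\subsection{An Attack Above the Critical Size}\label{sec:attack}
In this subsection, derivatives are taken in the variable $\xi=\sqrt n(\theta-\theta^*)$. Choose disjoint sets $I_1,\dots,I_r\subset\{p+1,\dots,d\}$, each of size $\lfloor(d-p)/r\rfloor$. An index $i$ in these sets denotes both an input coordinate and the coordinate of $\xi$ belonging to the weight $W_{1i}$. Let $\nabla_1$ be the gradient in the coordinates $I_1$. Put $N=|I_1|^r\asymp d^r$ and
\[
\phi(z)=x_{I_1}\otimes\cdots\otimes x_{I_r},\qquad\Psi(\xi)=(H\xi)_{I_2}\otimes\cdots\otimes(H\xi)_{I_r},
\]
with $\Psi=1$ if $r=1$.

The tensor $\phi(z)$ has mean zero and identity covariance, and is independent of $c_r(z)$. Hence the $I_1\times\dots\times I_r$ block of $\nabla^rF(0)$ is
\[
M=n^{-r/2}\sum_{i\le m}c_r(z_i)\phi(z_i).
\]
It satisfies $|M|=O_P(\beta)$, where $\beta=\sqrt{mN/n^r}\asymp\sqrt{m/k_\star}$.

The attacker estimates $M$ from the folded ensemble and the known function $V=U-F$.
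\begin{enumerate}
\item Find a polynomial map $\hat g$ into $\R^{I_1}$, of degree at most $r-2$, that solves the linear system
\begin{equation}\label{normal}
\Eh\big[\nabla_1P-P\,(\nabla_1V+\hat g)\big]=0\quad\text{for all polynomials $P$ of degree at most $r-2$}.
\end{equation}
For $r=1$, set $\hat g=0$.
\item Compute $\widehat M=-\Eh[(\nabla_1V+\hat g)\otimes\Psi]$ and $\mathrm{score}(z)=n^{r/2}\langle\widehat M,\phi(z)\rangle/N$.
\item Declare $z$ a member if $|\mathrm{score}(z)|$ exceeds a threshold that tends to zero sufficiently slowly.
\end{enumerate}

Call a random tensor \emph{negligible} if its norm is $O_P(n^{-\iota}\beta)$ for some constant $\iota>0$. The following lemma is proved in Appendix~\ref{app:est}.

\begin{lemma}[Tensor estimate]\label{est}
Let $k\ge k_\star$. Suppose the ensemble consists of $k\le n^{O(1)}$ independent samples from $\tp$, or comes from the stationary diffusion of Lemma~\ref{red}. With probability $1-o(1)$, \eqref{normal} has a unique solution and
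\[
\widehat M=M+D+\Xi .
\]
Here $D$ is negligible and symmetric in $z_1,\dots,z_m$, and $\langle\Xi,\phi(z)\rangle=O_P(\sqrt{N/k})$ for $z=z_0$ and $z=z_1$.
\end{lemma}
The sampling error $\Xi$ may be much larger than $M$ in norm. The attack only needs it to be small in the direction of the target.

\begin{proof}[Proof of Theorems~\ref{T1}(ii) and~\ref{T2}(ii)]
In Theorem~\ref{T1}, keep at most $n^{r+1}$ of the samples. By Lemmas~\ref{loc} and~\ref{red}, we may then assume the setting of Lemma~\ref{est}. For either target, $\Xi$ contributes $O_P(\sqrt{k_\star/k})=o_P(1)$ to the score.

The record $z_0$ is independent of $M+D$, so $\langle M+D,\phi(z_0)\rangle=O_P(\beta)$. This contributes $O_P(\sqrt{m/N})=o_P(1)$. Hence $\mathrm{score}(z_0)=o_P(1)$.

Given $z_1$, the other summands of $M$ are independent and centered. Therefore
\[
\frac{n^{r/2}}{N}\langle M,\phi(z_1)\rangle=c_r(z_1)\frac{|\phi(z_1)|^2}{N}+O_P\big(\sqrt{m/N}\big)=c_r(z_1)+o_P(1).
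\]
It remains to treat $D$, which depends on $z_1$. The matrix Chernoff bound \cite{Tropp} states that independent positive semidefinite $N\times N$ matrices $A_i$ with $\|A_i\|\le R$ satisfy
$\E\|\sum A_i\|\le2\|\sum\E A_i\|+R\log N$.
We have $m\le N$, and $|\phi(z_i)|^2\le2^rN$ w.o.p. After truncation, the bound gives $\|\sum_{i\le m}\phi(z_i)\phi(z_i)^\top\|=O_P(N\log n)$. Consequently
\[
\frac1m\sum_{i\le m}\Big(\frac{n^{r/2}}{N}\langle D,\phi(z_i)\rangle\Big)^2=O_P\Big(\frac{|D|^2\log n}{\beta^2}\Big)=o_P(1).
\]
The $m$ terms are exchangeable, so the first is $o_P(1)$. Thus $\mathrm{score}(z_1)=c_r(z_1)+o_P(1)$.

The law of $c_r(z_1)$ does not depend on $n$ and has no mass at zero. So both error probabilities of the attack tend to zero.
\end{proof}

\subsection{Other Theoretical Perspectives}
\nosection{Connection to Differential Privacy}
An attacker can ignore part of its shadow dataset. The case $r=1$ of Theorem~\ref{T1} therefore shows that an attacker who knows all other records wins once $k\gg n/d$. Such ensembles satisfy no nontrivial differential privacy guarantee with fixed parameters. They nevertheless protect a typical record until $k$ reaches $(n/d)^r$. In this model, relaxing differential privacy to membership privacy, as proposed in \cite{Wu}, gains a factor of at least $(n/d)^{r-1}$ in ensemble size.

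\nosection{The Threshold Attack}
For polynomially many posterior samples, Lemma~\ref{rem} and a union bound show that the ensemble loss $-\log\Eh e^{-l(z,\theta)}$ is w.o.p.\ within $\tO(\tau)$ of $l(z,\theta^*)$, for both $z_0$ and $z_1$. The law of $l(z,\theta^*)$ is fixed, and it has no atoms by Assumption~\ref{A1}(c). So the loss threshold attack \cite{Yeom} has vanishing advantage on both sides of $k_\star$. A good result against that attack says nothing about which side an ensemble is on.

\nosection{Averaged Predictions}
Part (i) covers every function of the ensemble, including its averaged predictor. For logistic regression, part (ii) also holds if only the exact averaged prediction function is released. Indeed, the functions $x\mapsto\tanh(\langle\theta,x\rangle/2)$ are linearly independent for nonzero weights that are distinct up to sign \cite{Suss}. So the averaged predictor almost surely determines $\Eh$.

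\section{Conclusions}
For regular networks with Gaussian inputs, a Bayesian ensemble protects membership up to size $(n/d)^{\lceil\log m/\log d\rceil}$ and reveals it beyond that size. The same law determines how long a small-step SGLD run can be released.

The guarantee concerns a typical record, not the worst one. The attack uses knowledge of the data distribution, which can require many reference samples to acquire \cite{HSU}. We have not treated the boundary cases $m\approx d^r$, overparameterized or singular networks, or SGLD with large steps.

\appendix
\section{Proof of Lemma~\ref{loc}}
For a unit vector $v$, $|X_zv|$ is sub-Gaussian with a constant parameter. Hence the second and third derivatives of $L$ in unit directions are bounded. Assumption~\ref{A1}(b) then gives $cI\preceq H\preceq CI$. Choose $\rho$ so small that the ball of radius $4\rho$ around $\theta^*$ lies in $\Theta$ and $L$ is strongly convex on it. This ball contains no other point of $G\theta^*$.

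(a) Standard Gaussian bounds give $|x_i|^2\le2d$ and $\sum_iX_{z_i}^\top X_{z_i}\preceq CnI$ w.o.p. The latter implies the global Hessian bounds. Each $\langle v,\nabla l(z_i,\theta^*)\rangle$ is centered and sub-Gaussian. A union bound over a $1/2$-net of the sphere gives $|\nabla U(\theta^*)|\le C\sqrt{nd}$.

Each $v^\top\nabla^2l(z_i,\theta)v$ is sub-exponential. When $|x_i|^2\le 2d$, it is $n^C$-Lipschitz in $(\theta,v)$, as is its mean. Apply Bernstein's inequality on a net of inverse polynomial mesh, which has $e^{O(d\log n)}$ points. W.o.p.,
\begin{equation}\label{hess}
\sup_{\Theta}\|\nabla^2U-n\nabla^2L\|\le C\sqrt{nd\log n}.
\end{equation}
Since $\nabla^2L$ is Lipschitz, this proves (a).

(b) Let $\chi$ be a smooth cutoff that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Set
\[
\tU=Q+\chi(|\theta-\theta^*|/\rho)\,(U-Q).
\]
The function $U-Q$ and its gradient vanish at $\theta^*$. By \eqref{hess} and the product rule, $\|\nabla^2\tU-nH\|\le C(n\rho+\sqrt{nd\log n})$ everywhere, with $C$ independent of $\rho$. Decreasing $\rho$ proves (b).

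(c) Let $\theta\in\Theta$ lie in the Voronoi cell of $\theta^*$, at distance $t\ge\tau$ from $\theta^*$. By Assumption~\ref{A1}(b) and \eqref{hess}, for large $K$,
\[
U(\theta)-U(\theta^*)\ge cnt^2-C\sqrt{nd}\,t-C\sqrt{nd\log n}\,t^2\ge cnt^2/2 .
\]
Put $\bar d=pd+p'$. The integral of $e^{U(\theta^*)-U}$ over these points is at most $e^{-cn\tau^2/4}(C/n)^{\bar d/2}$. On the ball of radius $\sqrt{d/n}$ around $\theta^*$ we have $U-U(\theta^*)\le Cd$, and this ball has volume at least $(c/n)^{\bar d/2}$. The ratio of the two integrals is at most $e^{Cd-cK^2d/4}\le e^{-d}$ for large $K$. The same estimates hold on the whole space for $\tU$ and $Q$. \qed

\section{Proof of Lemma~\ref{rem}}
For $I\subset\{1,\dots,m\}$, let $\pi^\circ_I$ be defined like $\pi^\circ$, with the records in $I$ removed. Let $\Pr_I$ be the joint law of the data and $\theta\sim\pi_I^\circ$. Under $\Pr_I$, given $\theta$, the variables $|\Delta_i|/\tau$ for $i\in I$ are independent and sub-Gaussian with a constant parameter.

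Put $A=\sum_{i\in I}(l(z_i,\theta)-l(z_i,\theta^*))$, so that $|A|\le C\sum_{i\in I}|\Delta_i|$. The true joint law has density
\[
e^{-A}/\pi_I^\circ[e^{-A}]\le e^{-A}\,\pi_I^\circ[e^{A}]
\]
with respect to $\Pr_I$. The second moment of this density is at most $\E_Ie^{4|A|}\le e^{C|I|\tau}$. By Cauchy--Schwarz, every event $E$ satisfies
\[
\Pr(E)\le e^{C|I|\tau}\Pr\nolimits_I(E)^{1/2}.
\]
Taking $I=\{i\}$ proves the first bound.

For the second, take $I=\{1,\dots,m\}$ and apply Hoeffding's inequality to the variables $\min(|\Delta_i|/\tau,\log n)^j$. Their sum exceeds $C_jm$ with $\Pr_I$-probability at most $\exp(-2m/\log^{2j}n)$. This suffices because $\tau\le Kn^{-\delta/2}$ and $m\ge n^\delta$. For fresh records no change of measure is needed.

For the third bound, let $l_r$ be the degree-$r$ Taylor polynomial of $l$ at $\theta^*$, and let $\Delta=X_z(\theta-\theta^*)$. For $\theta\in\BB$ and a unit vector $v$, consider
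\[
\chi\big(|\Delta|/(\tau\log n)\big)\,\langle v,\nabla(l-l_r)(z,\theta)\rangle .
\]
Its absolute value is at most $C(\tau\log n)^r|X_zv|$, so it is sub-Gaussian with parameter $\tO(\tau^r)$. The net argument used for \eqref{hess} bounds its centered sum over $z_1,\dots,z_m$ by $\tO(\tau^r\sqrt{md})$, uniformly in $(\theta,v)$ and w.o.p. The cutoff changes its mean by $n^{-\omega(1)}$, uniformly on $\BB$. By the first bound, w.o.p.\ it changes no summand at $\theta\sim\pi^\circ$. \qed

\section{Proof of Lemma~\ref{red}}
The first two steps are standard comparisons; see \cite{DNR,Dal}.

\emph{Removing the minibatch noise.} Relative to a full-gradient step, an SGLD step has its mean shifted by $\sqrt{\epsilon_t}\,v$. Here $v$ is centered and $|v|^2\le C\epsilon_tn^2d\le1$. If $v'$ is an independent copy, the $\chi^2$ divergence between the two steps is $\E e^{\langle v,v'\rangle}-1\le C\epsilon_t^2n^4d^2$. By the chain rule, the KL divergence between the two runs is $O(1/n)$.

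\emph{Passing to continuous time.} The gradient $\nabla U$ is $Cn$-Lipschitz, and $|\nabla U(\theta)-\theta|\le Cn\sqrt d$. So the full-gradient chain satisfies $\E|\nabla U(\theta_t)|^2\le Cn^2d$ for all $t$. By Girsanov's theorem, its KL divergence from the diffusion with potential $U$ is at most $Cn^2\sum_t\epsilon_t(\epsilon_td+\epsilon_t^2n^2d)=o(1)$.

\emph{Replacing $U$ by $\tU$.} Let $\alpha=cn$ be the strong convexity constant of $\tU$. Its minimizer $\hat\theta$ is within $O(\tau)$ of $\theta^*$. Put $f=\exp(\alpha|\theta-\hat\theta|^2/4)$. The generator $\mathcal A$ of the $\tU$-diffusion satisfies
\[
\mathcal Af\le\big(\alpha\bar d/4-\alpha^2|\theta-\hat\theta|^2/8\big)f\le\alpha\bar d\,e^{\bar d/2}.
\]
Start within distance $\rho/3$ of $\hat\theta$. By optional stopping, the probability of reaching distance $\rho/2$ from $\hat\theta$ by time $t$ is at most
\[
e^{-\alpha\rho^2/16}\big(e^{\alpha\rho^2/36}+t\alpha\bar d\,e^{\bar d/2}\big).
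\]
This is $e^{-\Omega(n)}$ for polynomial $t$. Until that exit, the two diffusions coincide. By Lemma~\ref{loc}(c), the stationary diffusion also stays within distance $\rho$ of $\theta^*$ w.o.p.

\emph{Burn-in.} For an $\alpha$-strongly convex potential, the laws at time $t$ from two starting points $\theta,\theta'$ have KL divergence at most $\alpha|\theta-\theta'|^2/(2(e^{\alpha t}-1))$. This is the log-Harnack inequality \cite{BGL}. Averaging over $\theta'\sim\tp$ shows that the law at any time $t\ge1$ is within $o(1)$ of $\tp$.

\emph{Variance.} The diffusion is reversible with spectral gap at least $\alpha/2$. At stationarity, $\Cov(f(\theta_t),f(\theta_{t'}))\le e^{-\alpha|t-t'|/2}\Var_{\tp}(f)$ for every $f\in L^2(\tp)$. Sum this with the weights $\epsilon_t/T$. Since $\epsilon_t\le1/\alpha$, the result is at most $C\Var_{\tp}(f)/(\alpha T)$, which is \eqref{var}. \qed

\section{Proof of Lemma~\ref{est}}\label{app:est}
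We work in the variable $\xi$, with data as in Lemma~\ref{loc}. W.o.p.\ the ensemble lies where $\tU=U$, so we may redefine $V=\tU-F$. Then $\nabla V$ and $\nabla\tU$ are $C$-Lipschitz. Since $\nabla^2\tU\succeq cI$, centered $1$-Lipschitz functions have bounded moments of every fixed order under $\tp$ \cite{BGL}. For every polynomial $P$, integration by parts gives
\begin{equation}\label{stein}
\tp[\nabla_1P-P\,\nabla_1V]=\tp[P\,\nabla_1F].
\end{equation}
For $i,j\in I_1\cup\dots\cup I_r$ we have $H_{ij}=\E[c_2(z)]\,\mathbf 1_{i=j}$. In particular, $\nabla_1(H\xi)_j=0$ for $j\in I_2\cup\dots\cup I_r$.

Put $\mathcal R=\nabla_1(F-F_r)$. By Lemma~\ref{rem} and Markov's inequality, w.o.p.\ we have $|\mathcal R|\le\tO(\tau^r\sqrt{md/n})=\tO(\tau\beta)$ outside a set of $\tp$-mass $n^{-\omega(1)}$. The eighth moment of $|\mathcal R|$ is at most $n^C$. Hence
\begin{equation}\label{R}
\tp[|\mathcal R|^4]^{1/4}\le\tO(\tau\beta),
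\end{equation}
which is negligible. By independence of the records, we also have
\begin{equation}\label{top}
\E|\nabla^rF(0)|^2\le Cmd^r/n^r\le C\beta^2.
\end{equation}
Every object defined below is symmetric in $z_1,\dots,z_m$.

\nosection{The case $r=1$}
Here $\widehat M=-\Eh\nabla_1V$. By \eqref{stein}, $-\tp[\nabla_1V]=M+\tp[\mathcal R]$. Take $D=\tp[\mathcal R]$. The bound on $\Xi$ follows from \eqref{var}, because $\langle\nabla_1V,x_{I_1}\rangle$ is $C|x_{I_1}|$-Lipschitz.

\nosection{The case $r=2$}
Here $\hat g=-\Eh\nabla_1V$, so $\widehat M$ is the empirical covariance of $-\nabla_1V$ and $\Psi$. Let $A$ consist of the rows $I_1$ of $\nabla^2F(0)$. By \eqref{stein}, the covariance under $\tp$ is
\begin{equation}\label{cov}
\Cov(\nabla_1F,\Psi)=\big(A\,\Cov(\xi)H\big)_{I_1\times I_2}+\Cov(\mathcal R,\Psi).
\end{equation}
The Cram\'er--Rao and Brascamp--Lieb inequalities state that
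\[
\tp[\nabla^2\tU]^{-1}\preceq\Cov(\xi)\preceq\tp[(\nabla^2\tU)^{-1}].
\]
By Lemma~\ref{loc}, they give $\|\Cov(\xi)H-I\|\le\tO(\tau)$. So \eqref{cov} equals $M+D$, with
\[
|D|\le\tO(\tau)|A|+C\,\tp[|\mathcal R|^2]^{1/2}.
\]
This is negligible by \eqref{R} and \eqref{top}.

Let $f_1,f_2$ be the $\tp$-centered versions of $-\langle\nabla_1V,x_{I_1}\rangle$ and $\langle\Psi,x_{I_2}\rangle$. Then
\[
\langle\Xi,\phi(z)\rangle=\Eh[f_1f_2]-\tp[f_1f_2]-\Eh f_1\,\Eh f_2 .
\]
Each $f_j$ is $C|x_{I_j}|$-Lipschitz, so \eqref{var} bounds this by $O_P(\sqrt{N/k})$.

\nosection{The case $r\ge3$}
Since $n\ge m\ge n^\delta d^{r-1}$ and $r(r-2)\ge2r-3$, we have
\begin{equation}\label{sizes}
d^2\le n^{1-\delta},\qquad\beta\le C,\qquad k\ge n^\delta d^{\,2r-3},\qquad d^{\,r-1}/k\le Cn^{-\delta}\beta^2 .
\end{equation}

\emph{Step 1: Gaussian comparison.} Write $\|f\|_\gamma=\gamma[|f|^2]^{1/2}$. On $\BB$, Lemma~\ref{loc}(a) gives
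\[
|\nabla(U-Q)|\le\tO(\tau\sqrt d)\le n^{-\delta/3}.
\]
Extend $U-Q$ from $\BB$ to an $n^{-\delta/3}$-Lipschitz function on the whole space. Gaussian concentration and $\gamma(\BB)\ge1-e^{-d}$ give $\|d\pi^\circ/d\gamma-1\|_\gamma\le Cn^{-\delta/3}$.

A polynomial $f$ of fixed degree satisfies $|f(\xi)|\le\|f\|_\gamma(n+|\xi|)^C$, by its Hermite expansion. So replacing $\pi^\circ$ by $\tp$ changes its mean by at most $n^{-\omega(1)}\|f\|_\gamma$. It follows that $|\tp[f]-\gamma[f]|\le Cn^{-\delta/3}\|f\|_\gamma$. By Gaussian hypercontractivity, the $L^q(\gamma)$ norms for fixed $q\ge2$ are equivalent on polynomials of fixed degree, with dimension-free constants. For such polynomials $P,P'$, we conclude that
\begin{equation}\label{iso}
|\tp[PP']-\gamma[PP']|\le Cn^{-\delta/3}\|P\|_\gamma\|P'\|_\gamma,\qquad\tp[P^4]\le C\|P\|_\gamma^4 .
\end{equation}

\emph{Step 2: The ideal correction.} The Gaussian $\gamma$ has covariance $H^{-1}$. Let $\xi_*$ be its mean, and put $\Psi_*(\xi)=\Psi(\xi-\xi_*)$. The entries of $\Psi_*$ are orthogonal in $L^2(\gamma)$ and have a common norm of order one. They are also orthogonal to all polynomials of degree at most $r-2$. Let $\Phi$ be a column vector listing an orthonormal basis of those polynomials. It has $O(d^{r-2})$ entries.

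Let $g$ be the $L^2(\gamma)$ projection of $\nabla_1F_r$ onto polynomial maps of degree at most $r-2$, and put $w=\nabla_1F_r-g$. Thus $w$ is the top Hermite component of $\nabla_1F_r$. Gaussian integration by parts and \eqref{top} give
\[
\gamma[w\Phi^\top]=0,\qquad\gamma[w\otimes\Psi_*]=M,\qquad\|w\|_\gamma\le C|\nabla^rF(0)|=O_P(\beta).
\]
Put $u=\nabla_1F-g=w+\mathcal R$. Apply \eqref{iso} to each coordinate of $w$, paired with an arbitrary unit combination of the entries of $\Phi$ or of $\Psi_*$. Treat $\mathcal R$ in the same way, using Cauchy--Schwarz and \eqref{R}. Summing squares over the coordinates shows that
\begin{equation}\label{neg}
\tp[u\Phi^\top]\quad\text{and}\quad\tp[u\otimes\Psi_*]-M\quad\text{are negligible.}
\end{equation}
Finally put $v=\nabla_1V+g=\nabla_1\tU-u$. The map $\nabla_1\tU$ is centered and Lipschitz, and $\tp[|u|^4]=O_P(\beta^4)=O_P(1)$. Hence
\begin{equation}\label{four}
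\sup_{|e|=1}\tp[\langle v,e\rangle^4]=O_P(1).
\end{equation}

\emph{Step 3: The fitted correction.} Write $\hat g=g+A\Phi$ for a matrix $A$. Then \eqref{normal} becomes
\[
A\,\Eh[\Phi\Phi^\top]=\Eh[\nabla_1\Phi^\top-v\Phi^\top].
\]
By \eqref{iso} and an entrywise application of \eqref{var},
\[
\|\Eh[\Phi\Phi^\top]-I\|\le Cn^{-\delta/3}+O_P(d^{r-2}/\sqrt k)=o_P(1).
\]
So the solution exists and is unique with probability $1-o(1)$.

By \eqref{stein}, the right side of the system has conditional mean $\tp[u\Phi^\top]$, which is negligible. It has $O(d^{r-1})$ entries. By \eqref{var}, \eqref{iso} and \eqref{four}, their conditional variances are uniformly $O_P(1/k)$. Its fluctuation is therefore negligible by \eqref{sizes}. Hence $A$ is negligible.

\emph{Step 4: The estimate.} Every entry of $\Psi-\Psi_*$ is a polynomial of degree at most $r-2$ that is annihilated by $\nabla_1$. So \eqref{normal} lets us replace $\Psi$ by $\Psi_*$ in $\widehat M$:
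\[
\widehat M=-\Eh[v\otimes\Psi_*]-A\,\Eh[\Phi\otimes\Psi_*].
\]
As a matrix with $O(d^{r-2})$ rows and $O(d^{r-1})$ columns, $\Eh[\Phi\otimes\Psi_*]$ has operator norm at most
\[
Cn^{-\delta/3}+O_P\big(\sqrt{d^{\,2r-3}/k}\big)=o_P(1),
\]
by \eqref{iso}, \eqref{var} and \eqref{sizes}. By \eqref{stein}, $-\tp[v\otimes\Psi_*]=\tp[u\otimes\Psi_*]$. We may therefore take
\[
D=\tp[u\otimes\Psi_*]-M-A\,\Eh[\Phi\otimes\Psi_*],\qquad\Xi=\tp[v\otimes\Psi_*]-\Eh[v\otimes\Psi_*].
\]
The tensor $D$ is negligible by \eqref{neg} and Step~3. By \eqref{iso}, \eqref{four} and Cauchy--Schwarz, $\tp[\langle v\otimes\Psi_*,\phi(z)\rangle^2]=O_P(N)$. So \eqref{var} gives $\langle\Xi,\phi(z)\rangle=O_P(\sqrt{N/k})$. \qed

\section{Examples Satisfying Assumption~\ref{A1}}\label{app:ex}
Let $y\in\{\pm1\}$ and $\ell=\log(1+e^{-yf})$, with labels drawn from the model at $\theta^*$. For logistic regression, $f=u_1$ and $G$ is trivial. For the two-layer network, $f=\sum_{j\le p}a_j\tanh u_j$ with every $a_j^*\ne0$, and $G$ consists of the permutations and sign changes of the hidden units.

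Condition (a) is immediate for bounded $a$. Condition (c) holds because $\ell(y,\cdot,a^*)$ is analytic and is not a polynomial in $u_1$, while $W^*x$ has a density.

For (b), rotate the last $d-p$ input coordinates so that $W$ is supported on the first $2p$ columns. This preserves $L$, $\Theta$ and the distance to $G\theta^*$. So it suffices to treat $d=2p$. By compactness, it is then enough that the minimizers of $L$ are exactly $G\theta^*$ and that the Fisher information at $\theta^*$ is nonsingular.

Both facts are immediate for logistic regression. The two-layer network at $\theta^*$ is irreducible: its output weights are nonzero, and its input weight vectors are nonzero and distinct up to sign. The function computed by such a network determines its weights up to $G$ \cite{Suss}. Its derivatives with respect to the weights are linearly independent functions of $x$ \cite{Fuk}. These are the two required facts.

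\end{document}
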